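# A sparse Kalman rank test and the limits of sample-based functional observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few output samples determine the state, or a linear function of the state, of a discrete-time linear system with $n$ states and $q$ outputs. If some $\kappa$ samples, placed anywhere on the infinite time axis, determine the state, we show that at most $3\kappa(1+\ln q)$ block rows of the ordinary observability matrix do so as well. A greedy rule finds them. For an invertible system matrix, $O(\kappa\log n)$ random block rows suffice with high probability, and a Hautus-type ratio determines $\kappa$ within a factor $2(1+\ln q)$. The logarithmic loss is unavoidable on any horizon polynomial in $n$. No polynomial-time algorithm can lower the exponent of the logarithm unless NP has quasi-polynomial-time algorithms. For invertible systems, the upper bounds extend to functions of the state, with a ratio that can be much smaller. The true minimum for a function, however, cannot be approximated within a factor $n^{1/13}$ by any algorithm, whatever its running time.

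## I. Introduction

In many monitoring problems, the cost of a measurement lies in taking the sample, and one sample yields several outputs. A blood test is a typical case. One then wants as few sampling instants as possible, within a short period of time. Often only a function of the state is of interest, which leads to functional observability [2].

The literature on irregular sampling mainly provides sufficient conditions in terms of eigenvalues, see [3], [4] for continuous time and [5] for discrete time. Krauss, Lopez and Müller [1] characterized sample-based functional observability by a rank condition. They also showed that certain functions can be reconstructed with the sampling scheme of a smaller subsystem. These results do not compare the number of samples with the least possible number, which for several outputs may be far below the system order. Sample counts that preserve estimation accuracy are studied in [6] for scalar outputs and in [7] for normal operators.

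Minimizing the number of samples is a covering problem. Over a finite list of candidates, greedy selection is optimal up to a logarithm [8], [9]. Here the list is infinite. The Cayley–Hamilton theorem shows that the first $n$ instants together contain all the information, but it does not show that a few of them do. In fact, an optimal scheme may need extremely late instants.

The closest results concern translates of a subspace under a group. For a finite group acting irreducibly on an $n$-dimensional space, $(n/q)(1+\ln n)$ translates of a $q$-dimensional subspace span the space [10, Lemmas 3.6 and 3.7]. Related bounds for irreducible representations appear in [11], [12]. Those results draw translates from the whole group. The powers $I,A,\dots,A^{n-1}$ do not form a group, and this is the difficulty we have to overcome.

We prove an averaging inequality that holds already on the Cayley–Hamilton horizon and deduce a sparse Kalman rank test for every observable discrete-time system. We then show that its logarithmic loss is essentially optimal (Section III). For functions of the state, we obtain near-optimal schemes within the class used in [1] when the system matrix is invertible, and we prove that the unrestricted minimum is not even approximately computable (Section IV). Section V gives an example.

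## II. Preliminaries and Setup

Known inputs can be subtracted from the output, so we study
$$x(t+1)=Ax(t),\qquad y(t)=Cx(t),\qquad z(t)=Fx(t),$$
with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^q$ and $F\ne0$. Let $d\le n$ be the degree of the minimal polynomial of $A$. We write $O(A,C)$ for the observability matrix and put $\mathcal N_F=\ker O(A,F)$. A subspace $V$ is *invariant* if $AV\subseteq V$. A *window of length $R$* is a set of $R$ consecutive nonnegative integers. For $R\ge d$, let
$$\gamma=\min\Big\{2,\ \frac{R}{R-d+1}\Big\}.$$

**Definition 1 (Minimal sample numbers).** A *scheme* is a finite set $S$ of nonnegative integers. Its sample-based observability matrix $O_s(A,C)$ has the block rows $CA^t$, $t\in S$. The scheme *reconstructs $x$* if $\ker O_s(A,C)=0$, and it *reconstructs $z$* if $\ker O_s(A,C)\subseteq\mathcal N_F$. The least sizes of such schemes are denoted by $\kappa$ and $\kappa_F$.

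The condition for $z$ is the rank condition for sample-based functional observability in [1, Theorem 2]. In algorithmic statements the matrices are rational. To *approximate* $\kappa$ within a factor $a$ means to return a number in $[\kappa,a\kappa]$.

**Definition 2 (Observability ratio).** We set
$$\rho=\max\Big\{\frac{\dim V}{\dim CV}\ :\ V\neq0\text{ invariant}\Big\},$$
where a zero denominator gives $\infty$.

The pair $(A,C)$ is observable exactly when $\rho<\infty$. Thus $\rho$ is a quantitative form of the Hautus test.

**Lemma 1.** If $(A,C)$ is observable, then $n/q\le\rho\le\kappa$. Moreover, $\kappa$ is attained in $\{0,\dots,2^n-1\}$ and is therefore computable.

*Proof.* Taking $V=\mathbb R^n$ gives $n/q\le\rho$. A scheme of size $\kappa$ that reconstructs $x$ maps each invariant $V$ injectively into $(CV)^\kappa$. Hence $\rho\le\kappa$.

Fix a nonzero $n\times n$ minor of $O_s(A,C)$ for such a scheme. Suppose it uses $j$ rows of the block $CA^t$. As a function of $t$, the minor is a linear functional of $(\wedge^jA)^t$, a matrix of size $\binom nj\le2^n$. By the Cayley–Hamilton theorem it is nonzero for some $t<2^n$. Replace the instants one at a time in this way. ∎

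## III. A sparse Kalman rank test

### A. An averaging inequality

The ratio $\rho$ only involves invariant subspaces, whereas the set of states hidden from a few samples is usually not invariant. The next theorem replaces an arbitrary subspace by a family of invariant ones.

**Theorem 1.** Let $A$ be invertible, let $R\ge d$, and let $W$ be any subspace. There are invariant subspaces $V_\theta$, $\theta>0$, such that
$$\int_0^\infty\dim V_\theta\,d\theta\ge\frac{R\dim W}{\gamma}\tag{1}$$
and, simultaneously for all output matrices $C$,
$$\sum_{t=0}^{R-1}\dim CA^tW\ge\int_0^\infty\dim CV_\theta\,d\theta.\tag{2}$$
In particular, if $(A,C)$ is observable, every window $J$ of length $R$ satisfies
$$\frac1R\sum_{t\in J}\dim CA^tW\ge\frac{\dim W}{\gamma\rho}\ge\frac{\dim W}{2\rho}.\tag{3}$$

The proof uses a standard filtration, known as the principal partition [13] or the Harder–Narasimhan filtration [14]. The key point is Step 4, which places an invariant subspace between any two levels whose parameters differ by more than a factor of two.

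*Proof.* Put $w=\dim W$, $W_t=A^tW$ for $t\in\mathbb Z$, and $J=\{0,\dots,R-1\}$. For finite $I\subset\mathbb Z$ and a subspace $Y$, define
$$f_I(Y)=\sum_{t\in I}\dim(W_t\cap Y),\qquad \varphi_{I,\theta}(Y)=f_I(Y)-\theta\dim Y.$$
Each function $Y\mapsto\dim(W_t\cap Y)$ is monotone and supermodular. Hence $\varphi=\varphi_{I,\theta}$ satisfies
$$\varphi(Y+Z)+\varphi(Y\cap Z)\ge\varphi(Y)+\varphi(Z).\tag{4}$$
It takes finitely many values, and by (4) a sum of maximizers is a maximizer. So it has a largest maximizer $H_\theta(I)$. Uniqueness gives $H_\theta(I+u)=A^uH_\theta(I)$. We abbreviate $H_\theta=H_\theta(J)$.

*Step 1: two properties of maximizers.* Let $I\subseteq I'$ and $H=H_\theta(I')$. For every subspace $G$,
$$\varphi_{I,\theta}(G)\ge\varphi_{I,\theta}(G\cap H)\quad\Longrightarrow\quad G\subseteq H.\tag{5}$$
Indeed, by monotonicity the hypothesis also holds with $I'$ in place of $I$. By (4), $G+H$ is then a maximizer of $\varphi_{I',\theta}$, so it equals $H$.

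Next, fix a subspace $Z$ and let $G_\theta$ be the largest maximizer of $\varphi_{I,\theta}$ among the subspaces of $Z$. The maximal value is the upper envelope of finitely many affine functions of $\theta$. It equals $f_I(Z)$ at $\theta=0$ and vanishes for $\theta\ge|I|$. Between breakpoints, $G_\theta$ is constant and the slope is $-\dim G_\theta$. Therefore
$$\int_0^\infty\dim G_\theta\,d\theta=f_I(Z),\qquad\text{and in particular}\qquad\int_0^\infty\dim H_\theta(I)\,d\theta=|I|\,w.\tag{6}$$

*Step 2: proof of (2).* Let $V_\theta$ be the largest invariant subspace contained in $H_\theta$. Take $I=J$ and $Z=\ker C$ in Step 1. By (5), $G_\theta\subseteq H_\theta\cap\ker C$. Using (6),
$$\sum_{t\in J}\dim CW_t=Rw-f_J(\ker C)\ge\int_0^\infty\big(\dim H_\theta-\dim(H_\theta\cap\ker C)\big)\,d\theta.$$
The integrand equals $\dim CH_\theta\ge\dim CV_\theta$, which proves (2).

*Step 3: the bound $(R-d+1)w$.* We have $V_\theta=\bigcap_{u=0}^{d-1}A^{-u}H_\theta$ and $AV_\theta=V_\theta$. Consequently,
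$$V_\theta=\bigcap_{u\in U}H_\theta(J+u)\tag{7}$$
for every set $U$ of at least $d$ consecutive integers. The set $I=\{0,\dots,R-d\}$ lies in $d$ consecutive translates of $J$. Thus $H_\theta(I)\subseteq V_\theta$ by (5) and (7). By (6), the integral in (1) is at least $(R-d+1)w$.

*Step 4: the bound $Rw/2$.* Fix $\theta$ and write $V=V_\theta$. We claim that every subspace $Y\supseteq V$ satisfies
$$f_J(Y)-f_J(V)\le2\theta\,(\dim Y-\dim V).\tag{8}$$
For $t\in J$, let $P_t$ maximize $\varphi_{\{0,\dots,t\},\theta}$ and let $Q_t$ maximize $\varphi_{\{t,\dots,R-1\},\theta}$, both among the subspaces between $V$ and $Y$.

There are $R\ge d$ consecutive translates $J+u$ that contain $t$. Each contains either $\{0,\dots,t\}$ or $\{t,\dots,R-1\}$. Since $V\subseteq H_\theta(J+u)$, intersecting $P_t$ or $Q_t$ with $H_\theta(J+u)$ gives another subspace between $V$ and $Y$. So (5) shows that $H_\theta(J+u)$ contains $P_t$ or $Q_t$. By (7), we obtain $P_t\cap Q_t=V$. Supermodularity and $P_t+Q_t\subseteq Y$ now give
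$$\dim(W_t\cap P_t)+\dim(W_t\cap Q_t)\le\dim(W_t\cap Y)+\dim(W_t\cap V).\tag{9}$$

Let $m_t=\varphi_{\{0,\dots,t\},\theta}(P_t)$. Let $m_{-1}=-\theta\dim V$, which is the corresponding maximum for the empty index set. Removing the term with index $t$ shows that $m_t\le m_{t-1}+\dim(W_t\cap P_t)$. Summation gives
$$\sum_{t\in J}\dim(W_t\cap P_t)\ge m_{R-1}-m_{-1}\ge f_J(Y)-\theta(\dim Y-\dim V).$$
The same argument, run backwards in time, gives the same bound for the $Q_t$. Inserting both bounds in the sum of (9) over $t$ proves (8).

Now take $\eta>2\theta$ and $Y=V+H_\eta$. By (4),
$$\varphi_{J,\eta}(Y)-\varphi_{J,\eta}(V)\ge\varphi_{J,\eta}(H_\eta)-\varphi_{J,\eta}(H_\eta\cap V)\ge0.$$
Thus $f_J(Y)-f_J(V)\ge\eta(\dim Y-\dim V)$, and (8) forces $Y=V$. We have shown that
$$H_\eta\subseteq V_\theta\subseteq H_\theta\qquad\text{for all }\eta>2\theta.$$
For each $a>2$, it follows from (6) that $\int\dim V_\theta\,d\theta\ge\int\dim H_{a\theta}\,d\theta=Rw/a$. Letting $a\to2$ and combining with Step 3 proves (1).

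Finally, $\dim CV_\theta\ge\dim V_\theta/\rho$ gives (3) for the window starting at $0$. For a window starting at $T$, replace $W$ by $A^TW$. ∎

**Remark 1.** Neither the horizon $d$ nor the constant $2$ can be reduced. Let $A$ be the cyclic shift on $\mathbb R^n$ with one coordinate measured, so that $\rho=d=n$. Let $W$ be the coordinate line first seen at time $n-1$. Then $\sum_{t<R}\dim CA^tW$ equals $0$ for $R=n-1$ and $1$ for $R=2n-1$.

### B. Selecting the samples

The *greedy rule* on a window repeatedly adds an instant that increases the rank of $O_s(A,C)$ the most, until the rank is $n$.

**Theorem 2.** Let $(A,C)$ be observable.

(a) If $A$ is invertible, the greedy rule on any window of length $R\ge d$ selects at most $\gamma\rho(1+\ln q)$ instants. In particular,
$$\rho\le\kappa\le2\rho(1+\ln q).$$

(b) For arbitrary $A$, the greedy rule on $\{0,\dots,d-1\}$ selects at most $3\kappa(1+\ln q)$ instants.

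*Proof.* If $W$ is the kernel of the rows selected so far, adding $t$ lowers its dimension by $\dim CA^tW$. Suppose that, for some $\beta\ge n/q$, every $W$ admits an instant in the window with $\dim CA^tW\ge\dim W/\beta$. A step from kernel dimension $w$ to $w'$ then has $w-w'\ge\max\{1,w/\beta\}$, so
$$\int_{w'}^w\min\{1,\beta/u\}\,du\ge1.$$
The number of steps is therefore at most $\int_0^{\beta q}\min\{1,\beta/u\}\,du=\beta(1+\ln q)$. For (a), inequality (3) allows $\beta=\gamma\rho$.

For (b), split $\mathbb R^n=X_0\oplus X_1$ into invariant subspaces on which $A$ is nilpotent and invertible, respectively. The degrees $d_0,d_1$ of the two minimal polynomials add up to $d$. Let $W'=W\cap X_0$ and let $W''$ be the projection of $W$ onto $X_1$. Then $\dim W=\dim W'+\dim W''$. Put $\mu=\max_{0\le t<d}\dim CA^tW$.

An optimal scheme is injective on $W'$, and its instants $t\ge d_0$ contribute nothing there. Hence $\dim W'\le\kappa\mu$. For $t\ge d_0$ we have $A^tW=A^tW''$. Applying (3) on $X_1$ with the window $\{d_0,\dots,d-1\}$ gives $\dim W''\le2\rho\mu\le2\kappa\mu$. Thus $\beta=3\kappa$ is admissible. ∎

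For rational data, the rule in (b) runs in polynomial time. No assumption on pathological sampling periods is needed.

**Remark 2.** For a continuous-time system, the bound $\rho\le\kappa$ holds for arbitrary real instants, by the same proof. Let $h>0$ be such that no two distinct eigenvalues differ by a multiple of $2\pi i/h$. Then $A$ and $e^{Ah}$ are polynomials in each other, so they have the same $\rho$ and $d$. Hence the grid $\{0,h,\dots,(d-1)h\}$ contains a scheme within a factor $2(1+\ln q)$ of the best real one.

Because (2) holds for all output matrices at once, Theorem 1 also covers sensors that are read at different times.

**Corollary 1.** Let $A$ be invertible and let $C$ consist of blocks $C_1,\dots,C_m$. Suppose the state is determined by reading each $C_j$ at some $k_j$ instants. Let $0<\varepsilon<1$, and read each $C_j$ at $k_j\lceil3\ln(n/\varepsilon)\rceil$ instants, all drawn independently and uniformly from a window $J$ of length $R\ge d$. These readings determine the state with probability at least $1-\varepsilon$.

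*Proof.* As in Lemma 1, $\sum_jk_j\dim C_jV\ge\dim V$ for invariant $V$. Put $c_j(W)=R^{-1}\sum_{t\in J}\dim C_jA^tW$. By (1) and (2), $\sum_jk_jc_j(W)\ge\frac12\dim W$ for every $W$.

Group the readings into rounds containing $k_j$ readings of each $C_j$. Condition on the kernel $W$ before a round, and let $W'$ be the kernel after it. A reading of $C_j$ lowers the dimension of the current kernel $Z$ by $c_j(Z)$ in conditional expectation. Since $Z\supseteq W'$,
$$\dim W-\mathbb E\dim W'\ge\mathbb E\sum_jk_jc_j(W')\ge\tfrac12\,\mathbb E\dim W'.$$
Each round thus multiplies the expected kernel dimension by at most $2/3<e^{-1/3}$. Markov's inequality completes the proof. ∎

### C. The logarithmic loss

Our lower bounds use permutation matrices. A *ring* of length $M$ has a basis $e_j$, $j\in\mathbb Z_M$, with $Ae_j=e_{j+1}$. Its outputs are the coordinates in a nonempty set of measured positions. A direct sum of rings is observable. A scheme $S$ reconstructs its state exactly when, in each ring, every translate $j+S$ contains a measured position.

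**Theorem 3.** Fix an integer $s\ge2$ and $0<\varepsilon<1$, and put $\lambda=\ln\frac{s}{s-1}$. There are direct sums of rings of arbitrarily large order $n$ with $\kappa=\rho=n/q=s$ and the following property. Every scheme that reconstructs $x$ within a window of length at most $\exp(n^{\varepsilon/6})$ has more than $(1-\varepsilon)(\ln n)/\lambda$ instants.

*Proof.* We use a random construction of the kind familiar from covering by translates [15]. Let $k$ be large and $m=\lceil e^{\varepsilon\lambda k/3}\rceil$. Let $p_1<\dots<p_m$ be the first $m$ primes above $s$, and let $b$ be the least integer above $ke^{\lambda k}\ln(sp_m)$. For each $p=p_i$, take $b$ rings of length $ps$. In each ring, choose an independent uniformly random map $\psi:\mathbb Z_p\to\mathbb Z_s$, and measure position $j$ when $j\equiv\psi(j\bmod p)\pmod s$.

Exactly a fraction $1/s$ of the positions is measured. With $L=p_1\cdots p_m$, the scheme $\{0,L,\dots,(s-1)L\}$ reconstructs $x$, because each translate is constant modulo $p$ and runs through all residues modulo $s$. Lemma 1 gives $\kappa=\rho=n/q=s$.

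Fix $p$ and a nonempty set of at most $k$ positions that are distinct modulo $p$. One ring measures none of them with probability at least $e^{-\lambda k}$. The probability that each of the $b$ rings measures one of them is at most $\exp(-be^{-\lambda k})<(ps)^{-k}$. There are at most $(ps)^k$ such sets. So, for each $p$, we can fix the maps such that every such set is unmeasured in some ring.

Suppose that at most $k$ instants in a window of length $R$ reconstruct $x$. Then each $p_i$ divides a nonzero difference of two of them, and hence $2^m\le L\le R^{k^2}$. Since $p_m=O(m\ln m)$, we have $n\le sbmp_m\le e^{(1+\varepsilon)\lambda k}$ for large $k$. It follows that $k\ge(1-\varepsilon)(\ln n)/\lambda$ and, for large $k$, that $\ln R\ge m(\ln2)/k^2>n^{\varepsilon/6}$. ∎

The constant $1/\lambda$ is optimal for invertible systems with $\kappa=s$. Indeed, the greedy kernel has dimension at most $n(1-1/(\gamma s))^j$ after $j$ steps. On a window of length $n^2$ we have $\gamma\to1$, so at most $(1+o(1))(\ln n)/\lambda$ instants are selected.

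An algorithm could propose much later instants by writing them in binary. The next theorem limits what this can achieve.

**Theorem 4.** The following statements hold already for direct sums of rings. For each fixed $k\ge2$, it is NP-hard to distinguish $\kappa\le2$ from $\kappa>k$. For $0<\varepsilon<1$, no polynomial-time algorithm approximates $\kappa$ within $(1+\ln q)^{1-\varepsilon}$, unless every problem in NP has a quasi-polynomial-time algorithm.

*Proof.* By the PCP theorem [16], there is $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses. Take such an instance, of size $\ell$. We encode assignments by residues, as in [17]. Give the variables $v$ the smallest distinct primes $p_v>k$. An integer $t$ encodes the assignment in which $v$ is true exactly when $p_v$ divides $t$.

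Let $r$ be the least integer with $k^2(1-\eta)^r<1$. For an $r$-tuple $\Gamma$ of clauses, let $M_\Gamma$ be the product of the primes of its variables. Whether $t$ satisfies all clauses of $\Gamma$ depends only on $t\bmod M_\Gamma$. Consider every $\Gamma$ and every $B\subset\mathbb Z_{M_\Gamma}$ with $1\le|B|\le k$ such that no element of $B-B$ satisfies $\Gamma$. For each such pair, include a ring of length $M_\Gamma$ whose unmeasured positions are $B$. Add one measured ring of length one.

If the formula is satisfiable, some $t>0$ encodes a satisfying assignment. No translate of $\{0,t\}$ lies in any $B$, so $\kappa\le2$. In the other case, let $1\le|S|\le k$. Each of the at most $k^2$ elements of $S-S$ satisfies at most a fraction $(1-\eta)^r$ of the tuples. Some $\Gamma$ is therefore satisfied by none of them. The ring with $B=S\bmod M_\Gamma$ is present, so $S$ fails. Hence $\kappa>k$.

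The construction has size and running time $\exp(O(k\ln k\,\ln(\ell+k)))$, which is polynomial for fixed $k$. For the second claim, choose $a$ with $(1+2/a)(1-\varepsilon)<1$ and put $k=\lceil(\ln\ell)^a\rceil$. The construction is then quasi-polynomial. For large $\ell$ we have $1+\ln q\le k^{1+2/a}$, and thus $2(1+\ln q)^{1-\varepsilon}\le k$. The approximation would distinguish the two cases. ∎

## IV. Sample numbers for functional observability

Throughout this section $(A,C,F)$ is functionally observable, that is, $\ker O(A,C)\subseteq\mathcal N_F$.

### A. Sampling strategies

Call a scheme *decoupling* if some matrix $\alpha$ satisfies
$$\ker O_s(A,\alpha C)=\ker O(A,\alpha C)\subseteq\mathcal N_F.$$
Such a scheme recovers the whole observable part of $(A,\alpha C)$, and with it $z$. All strategies in [1, Theorems 3 and 4, Remark 1, Lemma 2] are of this kind.

**Definition 3 (Functional observability ratio).** With $N$ and $V$ ranging over invariant subspaces, we set
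$$\rho_F=\min_{N\subseteq\mathcal N_F}\ \max_{V\supsetneq N}\ \frac{\dim V-\dim N}{\dim CV-\dim CN}.$$

The choice $N=\ker O(A,C)$ shows that $\rho_F<\infty$, and the choice $N=0$ shows that $\rho_F\le\rho$.

**Theorem 5.** Let $A$ be invertible and let $J$ be a window of length $R\ge d$.

(a) Every decoupling scheme has at least $\rho_F$ instants.

(b) The window $J$ contains a decoupling scheme with at most $\gamma\rho_F(1+\ln q)$ instants.

(c) Let $0<\varepsilon<1$ and $k\ge\gamma\rho_F\ln(n/\varepsilon)$. Then $k$ instants drawn independently and uniformly from $J$ reconstruct $z$ with probability at least $1-\varepsilon$.

*Proof.* For a decoupling scheme of size $k$, put $N=\ker O(A,\alpha C)$. Since $\alpha CN=0$, each invariant $V\supseteq N$ satisfies
$$\dim V-\dim N\le k\dim\alpha CV\le k(\dim CV-\dim CN).$$
This proves (a).

Now let $N$ attain the minimum in Definition 3, and choose a matrix $\alpha$ of full row rank with kernel $CN$. Then $A$ and $\alpha C$ induce a pair on $\mathbb R^n/N$. This pair has observability ratio $\rho_F$, so it is observable. It has at most $q$ outputs, and its system matrix is invertible with a minimal polynomial of degree at most $d$. Any scheme that reconstructs its state is decoupling. Hence Theorem 2(a) gives (b).

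By (3), each random instant multiplies the expected kernel dimension of this pair by at most $1-1/(\gamma\rho_F)$. After $k$ draws, the kernel is nonzero with probability at most $ne^{-k/(\gamma\rho_F)}\le\varepsilon$. ∎

The sampling distribution in (c) does not depend on $C$, $F$ or $\alpha$. For $F=I$ we have $\rho_F=\rho\le\kappa$, so $\lceil2\kappa\ln(n/\varepsilon)\rceil$ random block rows of $O(A,C)$ suffice.

### B. Unrestricted schemes

Schemes that are not decoupling can exploit aliasing. For example, let $y(t)=2^tz_0+v(t)$, where $v$ is an unknown real trigonometric polynomial of degree at most $m$ and integer period $T\ge2m+2$. This system has order $n=2m+2$. The instants $0$ and $T$ determine $z_0$. Within a window of length $T$, however, $n$ samples are needed, since $v$ can interpolate any $2m+1$ values there. So Theorem 2(b) has no analogue for $\kappa_F$.

The next lemma shows that the coincidences which make a small scheme work can be prescribed by any polynomial equation.

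**Lemma 2.** Let $P$ be an integer polynomial in $r$ variables of degree $\delta\ge1$, and let $K\ge1$. One can compute a rational triple $(A,C,F)$ of order $n\le(r+1)(K+\delta)^{r+1}$ with the following properties. The pair $(A,C)$ is observable, all eigenvalues of $A$ equal one, and $F$ is a single row. A scheme $S$ with $|S|\le K$ reconstructs $z$ if and only if
$$P(s_1-s_0,\dots,s_r-s_0)=0\quad\text{for some }s_0,\dots,s_r\in S,$$
where repetitions are allowed.

*Proof.* Put $p(\xi)=P(\xi_1-\xi_0,\dots,\xi_r-\xi_0)$. Let $E_m$ be the space of real polynomials in $\xi_0,\dots,\xi_r$ of degree less than $m$ in each variable. As the state space, take
$$X=\Big\{(z,h,g_0,\dots,g_r)\in\mathbb R\times E_K\times E_{K+\delta}^{\,r+1}\ :\ z=ph+\sum_{i=0}^rg_i\Big\}.$$
The constraint determines $g_0$, so $\dim X=1+K^{r+1}+r(K+\delta)^{r+1}$, which satisfies the stated bound.

Let $A$ substitute $\xi+(1,\dots,1)$ for $\xi$ in every polynomial. It preserves $X$ because it fixes $p$. It is unipotent because $A-I$ lowers degrees. Let $F$ return $z$, so that $FA=F$. Let $C$ return the coefficients of the restrictions $g_i|_{\xi_i=0}$, $i=0,\dots,r$. These maps are rational in a rational basis of $X$, and
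$$CA^tx=0\quad\Longleftrightarrow\quad g_i|_{\xi_i=t}=0\ \text{ for all }i.$$
If this holds for all $t\ge0$, then every $g_i$ vanishes and $z=ph$. Since $p$ is not constant, $h=0$ and $z=0$. Thus $(A,C)$ is observable.

Suppose $p$ has a zero $s\in S^{r+1}$ and the samples on $S$ vanish. Evaluating the constraint at $s$ gives $z=0$. So $S$ reconstructs $z$.

Conversely, suppose $p$ has no zero on $S^{r+1}$. We may assume $S\neq\emptyset$, since $F\ne0$. As $|S|\le K$, some $h\in E_K$ equals $1/p$ on this grid. Then $u=1-ph\in E_{K+\delta}$ vanishes on the grid. We decompose $u$ as in the Combinatorial Nullstellensatz [18]. Let $\pi_i$ take the remainder modulo $\prod_{s\in S}(\xi_i-s)$, and put
$$g_i=(I-\pi_i)\pi_{i-1}\cdots\pi_0u\in E_{K+\delta}.$$
The polynomial $\pi_r\cdots\pi_0u$ vanishes on the grid and has degree less than $|S|$ in each variable, so it is zero. Hence $\sum_ig_i=u$. Each $g_i$ vanishes whenever $\xi_i\in S$. The state $(1,h,g_0,\dots,g_r)$ therefore has $z=1$ and zero samples. ∎

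**Theorem 6.** Consider rational triples in which $(A,C)$ is observable, all eigenvalues of $A$ equal one, and $F$ is a single row.

(a) No algorithm decides whether $\kappa_F\le12$.

(b) No algorithm approximates $\kappa_F$ within the factor $n^{1/13}$.

(c) There is no computable horizon $T(A,C,F)$ such that $\{0,\dots,T\}$ always contains a scheme of size at most $n^{1/13}\kappa_F$ that reconstructs $z$.

*Proof.* Sun [19] proved that no algorithm decides whether an integer polynomial in 11 variables has an integer zero. Given a nonconstant such polynomial $P$, apply Lemma 2 with $r=11$. Since $n\le12(K+\delta)^{12}$, we can compute a $K$ for which $12n^{1/13}\le K$.

If $P$ has an integer zero, a sufficiently large $s_0$ turns it into a scheme with at most 12 nonnegative instants. Then $\kappa_F\le12$. If $P$ has no integer zero, then $\kappa_F>K\ge12n^{1/13}$. An algorithm as in (a) or (b) would distinguish these cases. A horizon as in (c) would give an algorithm as in (b) by exhaustive search. ∎

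## V. Application to least squares estimation

Let $Y$ stack the samples of a scheme that reconstructs $z$, and let $O_s^\dagger$ be the pseudoinverse of $O_s(A,C)$. Without noise, the estimate
$$\hat z(t)=FA^tO_s^\dagger Y$$
is exact, because $O_s^\dagger Y-x(0)\in\ker O_s(A,C)\subseteq\mathcal N_F$. This estimator does not use $\alpha$. With the random schemes of Theorem 5(c), the optimal output combination therefore never has to be computed.

As an example, consider transport around a loop of 1000 cells, with system matrix $\frac23I+\frac13\Pi$, where $\Pi$ is the cyclic shift. Suppose that 501 adjacent cells are measured. The first sensor also picks up the scalar output of an observable, invertible disturbance model of order 1000. Thus $n=2000$ and $q=501$. Let $z$ be any nonzero linear function of the cell contents.

Let $N$ be the subspace of disturbance states. Since $\dim CN=1$, the full state requires at least 1000 samples. Passing to $\mathbb R^n/N$ discards the first sensor. With the remaining 500 sensors, $k$ consecutive samples have rank at most $499+k$. A consecutive scheme for this subsystem thus needs at least 501 instants.

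Every invariant subspace $V$ of the loop is invariant under $\Pi$. Choose $\dim V$ coordinates that are independent on $V$. Their cyclic shifts are again independent on $V$, and by averaging some shift has at least half of them among the 500 measured cells. Hence $\rho_F\le2$. Theorem 5 now gives a scheme with at most 28 instants. It also shows that 49 random instants among the first 2000 reconstruct $z$ with probability at least $0.99$.

## VI. Conclusion

For every observable discrete-time linear system, the ordinary observability matrix contains a sampling scheme within a logarithmic factor of the best scheme on the infinite time axis. For invertible systems, the sample number is governed by a ratio over invariant subspaces, and uniform random sampling is nearly optimal. The same holds for functions of the state within the class of decoupling schemes. Without that restriction, the minimum cannot be computed even approximately.

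All results concern exact reconstruction and give no bound on noise amplification. A version of Theorem 1 for singular values remains open.
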